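# Exact path following of mechanical systems with unmodelled dynamics: an internal model principle and the role of the timing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which closed planar paths a mechanical system with $m$ inputs can follow with zero steady-state error when its model omits small, stable, linear dynamics of unknown order. The controller is a smooth, finite-dimensional state feedback. The answer depends on the number $r$ of signals that excite the unknown dynamics. If the unknown force can push the output off the path, we show that some arbitrarily small uncertainty forces these signals to be finite sums of sinusoids. For $r=m$ independent signals this excludes generic paths. For stabilizable linear two-input systems with no zero at the origin, it leaves exactly the epicycles. The main result is that, for $r=m-1$, the freedom of timing removes the obstruction. A periodic motion along the path that satisfies stabilizability, non-resonance and simple-zero conditions can be modified, arbitrarily little and without leaving the path, so that the exciting signals have finitely many harmonics. This yields a locally convergent robust controller, also for nonlinear non-minimum phase systems.

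## 1. Introduction

In path following the designer prescribes a curve and leaves its timing free. The timing is often described as one more control input, and it is natural to ask what this input can achieve. For *known* models, it can remove or relax the limitations caused by unstable zero dynamics [2–4].

Much less is understood for *uncertain* models. Transverse feedback linearization [5] relies on exact cancellations. Partly for this reason, Yi, Ortega, Manchester and Siguerdidjane [1] proposed an immersion and invariance (I&I) design in which a free function sets the speed along the path. Their analysis also assumes an exact model. They test an integral action in simulation, and suggest handling richer disturbances with finitely many adapted parameters. This raises a basic question: for which paths can a finite-dimensional controller keep the error exactly zero despite unmodelled dynamics, and does the free timing help?

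For trajectory tracking, such questions belong to the theory of internal models [6–8]. Bin, Astolfi and Marconi [9] showed by a counterexample that smooth finite-dimensional regulators may fail to exist under unstructured nonlinear uncertainty. Lower bounds on the order of regulators are given in [10], and the limits of linear internal models for time-varying plants in [11]. In all these works the reference is a given function of time. Internal models have also been used for contouring [12], and low-harmonic trajectories have been designed to reduce vibration [13]. To our knowledge, none of these results determines which *geometric* paths can be followed robustly.

We consider systems with $m$ inputs and unknown linear dynamics driven by $r$ scalar signals. The paper makes three contributions.

- **C1** An internal model principle for all smooth finite-dimensional controllers, valid when the unknown force acts across the path. Under invertibility conditions, it implies that generic paths cannot be followed robustly if $r=m$, and that generic timings cannot be prescribed if $r=m-1$.
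- **C2** A local solution for $r=m-1$ with *free* timing, near any nominal periodic motion that satisfies stabilizability, non-resonance and simple-zero conditions. The path need only be smooth, and no minimum phase condition is imposed.
- **C3** Sharp answers for stabilizable linear two-input systems with no zero at the origin, again with the unknown force acting across the path. With two independent signals, the admissible paths are exactly the epicycles. With one, almost every rotation of every path is admissible. If that signal is an output coordinate, the least controller order for a generic path equals the number of its extrema along the path, up to a constant fixed by the plant dimension.

Section 2 states the problem, and Section 3 proves the necessary condition. Section 4 constructs the target motion, which Section 5 stabilizes. Section 6 treats two classes of systems, and Section 7 concludes. The two longest proofs are in the appendices.

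**Notation.** All data are $C^\infty$, and some coordinates of the plant or controller may be angles. A *multisine of order at most $l$* is a real function $\sum_{i=1}^l c_ie^{\mathrm j\omega_it}$ with real $\omega_i$. For vectors this is meant componentwise. $\mathcal T_N$ is the space of $T$-periodic trigonometric polynomials of degree at most $N$, with values of the appropriate dimension. An *epicycle* is a Jordan curve traced by a trigonometric polynomial whose derivative never vanishes. *Meagre* refers to the $C^\infty$ topology, and $L_V$ is the Lie derivative along $V$.

## 2. Problem Formulation and Classical Approach

### 2.1. The robust path following problem

We take the port-Hamiltonian model of [1] and add an unknown force:

$$
\dot x=\begin{bmatrix}0&A(q)\\-A^\top(q)&-R(x)\end{bmatrix}\nabla H+\begin{bmatrix}0\\G(q)\end{bmatrix}u+\begin{bmatrix}0\\B(q)\end{bmatrix}d=:f(x)+g(q)u+b(q)d. \tag{1}
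$$

Here $x=\mathrm{col}(q,p)\in\mathbb R^{2n}$, $u\in\mathbb R^m$ with $m\ge2$, $d\in\mathbb R^k$, and $H=\frac12p^\top M^{-1}(q)p+U(q)$ with $M>0$. The matrices $A,G,B$ have full column rank. The output is $y=h(q)\in\mathbb R^2$. The path is a Jordan curve $\mathcal C=\{\Phi=0\}$, with $\nabla\Phi\neq0$ on $\mathcal C$ and a regular periodic parameterization $\sigma(\theta)$.

The force is produced by unmodelled dynamics $\Delta$:

$$
\dot x_\Delta=A_\Delta x_\Delta+B_\Delta z,\qquad d=C_\Delta x_\Delta,\qquad z=\zeta(x,u)\in\mathbb R^r. \tag{2}
$$

The map $\zeta$ is known. The matrices in (2) and the dimension of $x_\Delta$ are unknown, and $A_\Delta$ is Hurwitz. We put $\|\Delta\|:=\int_0^\infty|C_\Delta e^{A_\Delta t}B_\Delta|\,dt$.

For example, $B=G$ and $z=u$ give multiplicative input uncertainty, with $r=m$. A single poorly known drive, or a flexible load excited by one velocity, gives $r=1$.

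A controller of order $n_c$ is a system, smooth on an open set, of the form

$$
\dot\xi=\alpha(x,\xi),\qquad u=\beta(x,\xi),\qquad \xi\in\mathbb R^{n_c}. \tag{3}
$$

**Robust path following problem (RPFP).** Find a controller (3), a number $\epsilon>0$, and a compact set $\mathcal K$ and a nonempty open set $\mathcal O$ in its domain, such that the following hold whenever $\|\Delta\|<\epsilon$, $(x,\xi)(0)\in\mathcal O$ and $x_\Delta(0)=0$.

- **P1** *Boundedness:* $(x,\xi)(t)\in\mathcal K$ for all $t\ge0$.
- **P2** *Convergence:* $\Phi(y(t))\to0$.
- **P3** *Forward motion:* $\liminf_{t\to\infty}|\dot y(t)|>0$.

A *steady-state motion* is a closed-loop solution contained in the $\omega$-limit set of one of these solutions. By P1–P3, such motions exist, are bounded on $\mathbb R$, and satisfy $y(t)\in\mathcal C$ and $\inf|\dot y|>0$.

Let $D_u:=\nabla h^\top AM^{-1}G$ and $D_d:=\nabla h^\top AM^{-1}B$. For a smooth function $\varphi_0$,

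$$
\ddot\Phi=\varphi_0(x)+\nabla\Phi^\top(D_uu+D_dd). \tag{4}
$$

The relative degree condition of [1] is assumed throughout.

**Assumption 1.** $D_u(q)$ has rank two.

We also need a differentiated version of $z$. Keep $z_i$ if it depends on $u$, differentiate it twice if it depends only on $q$, and differentiate it once otherwise. The result is $z^\sharp=\zeta^\sharp(x,u,d)$, and $\partial_u\zeta^\sharp$ does not depend on $d$. For $r=m-1$ define the square matrix

$$
\mathcal D(x,u):=\begin{bmatrix}\nabla\Phi^\top D_u\\ \partial_u\zeta^\sharp\end{bmatrix}. \tag{5}
$$

### 2.2. Conventional approach to the problem

One would normally fix a periodic timing and design a regulator for the resulting reference. Then $z$, and hence $d$, typically has infinitely many harmonics. A finite bank of oscillators models only some of them. The next section shows that no smooth nonlinear design avoids this difficulty.

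## 3. An Internal Model Principle for Path Following

The necessary conditions require that the unknown force can push the output off the path.

**Assumption 2.** One of the following holds.

- **(a)** Two fixed columns of $D_d(q)$ are linearly independent whenever $h(q)\in\mathcal C$.
- **(b)** One column of $D_d$ is a nonzero constant vector, and $\mathcal C$ contains no segment parallel to it.

If $m=2$ and $B=G$, then (a) follows from Assumption 1.

**Proposition 1.** Let Assumption 2 hold, and let (3) solve the RPFP. There are $\Delta$ of arbitrarily small norm for which, along every steady-state motion, $z$ is a multisine of order at most

$$
\bar N:=2n+n_c+1 .
$$

If $k=r=2$ and both columns of $D_d$ satisfy (b), the same holds, without the bound on the order, when the RPFP is posed only for diagonal $\Delta$.

*Proof.* **Step 1: a test for multisines.** For a smooth bounded function $\phi:\mathbb R\to\mathbb R$, let

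$$
W_l[\phi]:=\det\big(\phi^{(i+j)}\big)_{i,j=0}^{l}.
$$

We claim that $W_l[\phi]\equiv0$ implies that $\phi$ is a multisine of order at most $l$.

Take $l$ minimal. The case $l=0$ is trivial. Otherwise, consider a component of $\{W_{l-1}[\phi]\ne0\}$. By the Wronskian criterion, $\phi^{(l)}$ is a constant linear combination of $\phi,\dots,\phi^{(l-1)}$ there. Abel's formula then gives $W_{l-1}[\phi]=c_1e^{c_2t}$ with $c_1\neq0$. This cannot vanish at a finite endpoint, so the component is $\mathbb R$. A solution of a linear constant-coefficient equation that is bounded on $\mathbb R$ is a multisine.

**Step 2: steady-state motions obey equations that do not involve $\Delta$.** Number the columns in Assumption 2 first. For $\vartheta\in\mathbb R^{r(\bar N+1)}$ consider

$$
(\partial_t+1)^{\bar N+2}\psi=\sum_{j=1}^r\sum_{l=0}^{\bar N}\vartheta_{jl}\,z_j^{(l)},\qquad d_1=\varrho\dot\psi,\qquad d_2=\psi. \tag{6}
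$$

The other components of $d$ are zero, and in case (b) all terms arising from $d_2$ are dropped. The constant $\varrho>0$ is fixed below. This $\Delta$ is stable and strictly proper, and $\|\Delta\|\to0$ as $\vartheta\to0$.

With $X=(x,\xi)$, equation (4) shows that a steady-state motion satisfies

$$
\dot X=\mathbf f(X)+\varrho\,\mathbf b_1(X)\dot\psi+\mathbf b_2(X)\psi,\qquad 0=\gamma_0(X)+\varrho\,\gamma_1(X)\dot\psi+\gamma_2(X)\psi .
$$

Here $\gamma_1,\gamma_2$ are the first entries of $\nabla\Phi^\top D_d$, and none of the coefficient functions depends on $\vartheta$ or $\varrho$. Where $\gamma_1\ne0$, the second equation gives $\dot\psi$ as a smooth function of $Y:=(X,\psi)\in\mathbb R^{\bar N}$.

In case (b), $\gamma_1$ cannot vanish on a time interval, so any $\varrho$ will do. In case (a), $\gamma_2\neq0$ on the compact set $\{X\in\mathcal K: y\in\mathcal C,\ \gamma_1=0\}$. Put $\kappa:=-\gamma_0/\gamma_2$, and choose $\varrho$ so that $\varrho|\nabla\kappa^\top\mathbf b_1|<1$ on this set. On an interval where $\gamma_1\equiv0$ we have $\psi=\kappa(X)$, and therefore

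$$
\dot\psi=\frac{\nabla\kappa^\top(\mathbf f+\mathbf b_2\psi)}{1-\varrho\nabla\kappa^\top\mathbf b_1}.
$$

Thus, on an open dense set of times, $Y(t)$ is locally an integral curve of one of two smooth vector fields that do not depend on $\vartheta$.

**Step 3: dimension count.** Let $V$ be one of these fields. Differentiating (6) gives

$$
L_V^i(L_V+1)^{\bar N+2}\psi=\sum_{j,l}\vartheta_{jl}L_V^{i+l}z_j,\qquad i=0,\dots,\bar N .
$$

Suppose $W_{\bar N}[z_j]\ne0$ at one of the times found in Step 2. These equations then express the $\bar N+1$ numbers $\vartheta_{j0},\dots,\vartheta_{j\bar N}$ as smooth functions of $Y\in\mathbb R^{\bar N}$ and the other entries of $\vartheta$. Hence $\vartheta$ lies in the image of one of finitely many fixed smooth maps whose domains have dimension $r(\bar N+1)-1$. These images have measure zero.

For every other small $\vartheta$, each $W_{\bar N}[z_j]$ vanishes on a dense set, hence identically. Step 1 proves the first claim.

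**Step 4: diagonal uncertainty.** Take $a_i(\partial_t)d_i=b_i(\partial_t)z_i$, where $a_i$ is monic and Hurwitz of degree $l>2n+n_c$, and $b_i$ is small, of lower degree, and coprime with $a_i$.

Let $Y$ consist of $X$ and the state of the second block in canonical form, so $\dim Y<2l$. Where $\gamma_1\ne0$, both $d_1$ and $\dot Y$ are smooth functions of $(Y,a_2,b_2)$. Suppose that the Wronskian of

$$
d_1,\dots,d_1^{(l-1)},\ z_1,\dots,z_1^{(l-1)}
$$

is nonzero at such a time. Then the $2l$ coefficients of $(a_1,b_1)$ are smooth functions of $(Y,a_2,b_2)$. As in Step 3, this occurs only for a null set of parameters.

For all other parameters the Wronskian vanishes identically. On each of a family of intervals with dense union there is then a nontrivial relation $\bar a(\partial_t)d_1=\bar b(\partial_t)z_1$, with degrees below $l$. The polynomial $\bar ab_1-a_1\bar b$ annihilates $z_1$ there, and it is nonzero by coprimeness. Hence $W_{2l-1}[z_1]\equiv0$. The same argument applies to $z_2$. ∎

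Since $\Delta$ is stable, $d$ is a multisine along these motions too. This has two consequences.

**Proposition 2.**

1. Let $r=m$, and let $\partial_u\zeta^\sharp$ be invertible everywhere. The paths that satisfy Assumption 2 and admit a solution of the RPFP form a meagre set.
2. Let $r=m-1$, and fix a path satisfying Assumption 2. Suppose that, for some $y_0\in\mathcal C$, $\mathcal D$ is invertible whenever $h(q)=y_0$. Only for a meagre set of speed profiles $w:\mathcal C\to\mathbb R_{>0}$ can the RPFP be solved with $|\dot y|=w(y)$ on all steady-state motions.

*Proof.* Take a steady-state motion along which $z$ and $d$ are multisines, and fix a bound on their orders. Let the finite-dimensional vector $\mu$ collect their amplitudes and frequencies, together with $x(0)$ and $u(0)$.

In case 1, differentiate $\zeta^\sharp(x,u,d)=z^\sharp$ repeatedly. Together with (1), this gives every derivative of $y$ at $t=0$ as a smooth function of $\mu$ that does not depend on the path. The motion covers $\mathcal C$, so we may assume $y(0)=\sigma(0)$.

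Consider the curvature and its first $l$ arclength derivatives at $\sigma(0)$. They lie in the image of one of two smooth maps of $\mu$, one for each orientation. For $l\ge\dim\mu$, these images are countable unions of compact null sets in $\mathbb R^{l+1}$. The map from the path to these $l+1$ numbers is continuous and open, so the preimage is meagre. It remains to take the union over the bound on the orders.

In case 2, take $y(0)=y_0$ and add the equation $\ddot\Phi=0$. The same argument applies to the derivatives of $w$ at $y_0$. ∎

## 4. Definition of the Target Motion

Under the conditions of Proposition 2, robust *tracking* generically fails for $r=m-1$. We now use the timing to meet the necessary condition. In this section $r=m-1$.

### 4.1. Nominal motion and tangential dynamics

A *nominal motion* is a smooth $T$-periodic solution $(x_\star,u_\star)$ of (1) with $d=0$, $y_\star(t)\in\mathcal C$ and $\dot y_\star(t)\neq0$.

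The set $\{\Phi=\dot\Phi=0\}$ is a regular level set of dimension $2n-2$. By (4) and Assumption 1, the inputs that keep it invariant form an affine space of dimension $m-1$. Both the tangent bundle of this set and $\ker\nabla\Phi^\top D_u$ are orientable, hence trivial along the closed orbit.

We can therefore choose $T$-periodic local coordinates $\chi\in\mathbb R^{2n-2}$ for the states and $v\in\mathbb R^{m-1}$ for the inputs, centred at the nominal motion. Motions on the path are then described by

$$
\dot\chi=F(t,\chi,v,d),\qquad z^\sharp=Z(t,\chi,v,d),\qquad F(t,0,0,0)=0. \tag{7}
$$

Subscripts on $F$ and $Z$ denote partial derivatives, taken along the nominal motion unless stated otherwise.

**Assumption 3.** There is a nominal motion with the following properties.

- **(i)** *Stabilizability.* The linearization of (1) along it is exponentially stabilized by a smooth $T$-periodic gain $K(t)$.
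- **(ii)** *Non-resonance.* The only $T$-periodic solution of $\dot\lambda=-F_\chi^\top\lambda$ with $F_v^\top\lambda\equiv0$ is zero.
- **(iii)** *Simple zeros.* All zeros of $t\mapsto\det\mathcal D(x_\star(t),u_\star(t))$, if any, are simple.

### 4.2. A target motion with finitely many harmonics

Write the $\mathbb R^k$-valued elements of $\mathcal T_N$ as $E(t)c$, where $c\in\mathbb R^{k(2N+1)}$ holds the Fourier coefficients.

**Proposition 3.** Let Assumption 3(ii)–(iii) hold, and let $\delta>0$. There are an integer $N$ and $T$-periodic functions $(x_c,u_c)$, smooth in $(t,c)$ for $c$ near zero, such that:

- **T1** $(x_c,u_c)$ solves (1) with $d=E(t)c$;
- **T2** its output satisfies $y_c(t)\in\mathcal C$ and $\dot y_c(t)\ne0$;
- **T3** $z_c:=\zeta(x_c,u_c)$ belongs to $\mathcal T_N$.

Moreover, $(x_0,u_0)$ is uniformly within $\delta$ of $(x_\star,u_\star)$.

The proof is in Appendix A.

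### 4.3. Remarks

**R1** Zeros of $\det\mathcal D$ cannot be assumed away. For the linear systems of Section 6.1 there are at least two per lap. At these times the inverse of (7) is singular, so one cannot simply truncate the Fourier series of $z_\star$ and invert. Motions through related singularities of scalar reduced dynamics are studied in [14]. Our proof matches derivatives to high order at each singular time, in the spirit of Tougeron's implicit function theorem [15].

**R2** Condition (iii) is generic in the following sense. Given any nominal motion, replace $\zeta$ by $\zeta+Lu$, so that $z^\sharp=z$. The map $(t,L)\mapsto Z_v$ is a submersion. By parametric transversality, for almost every $L$ the curve $Z_v(t)$ avoids the matrices of corank at least two and crosses those of corank one transversally. This gives (iii).

**R3** For $m=2$, suppose the system has a normal form with internal dynamics $\dot\eta=f_0(\eta,y,\dot y)$ when $d=0$. Then (ii) holds if their linearization has no Floquet multiplier equal to one. To see this, use the state $(\theta,\dot\theta,\eta)$ and the input $\ddot\theta$. The $\eta$-component of $\lambda$ vanishes by the multiplier condition. The other two vanish by controllability of the double integrator. Unstable multipliers are allowed.

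## 5. Main Result

### 5.1. Construction of the controller

Consider any family satisfying T1–T3, for any $r$. Let $p_B:=B^\dagger(q)p$, where $B^\dagger$ is the pseudoinverse. Then $\dot p_B=\varphi(x,u)+d$ for a known smooth $\varphi$. We estimate $c$ with an I&I estimator [16] and use the controller

$$
\begin{aligned}
\dot\tau&=1,\qquad \tau\in\mathbb R/T\mathbb Z,\\
\dot\varsigma&=-E'(\tau)^\top p_B-E(\tau)^\top\big[\varphi(x,u)+E(\tau)\hat c\big],\qquad \hat c:=\varsigma+E(\tau)^\top p_B,\\
u&=u_{\hat c}(\tau)+K(\tau)\big[x-x_{\hat c}(\tau)\big].
\end{aligned} \tag{8}
$$

**Proposition 4.** Let a smooth periodic family satisfy T1–T3, and let $K$ exponentially stabilize the linearization along $(x_0,u_0)$. Then (8), which has order $k(2N+1)+1$, solves the RPFP. For each admissible $\Delta$, the solutions converge exponentially to a $T$-periodic motion on the path.

*Proof.* Shift time so that $\tau=t$, and let $t_0$ be the initial time. From (8),

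$$
\dot{\hat c}=E^\top(d-E\hat c).
$$

Regard $X:=(x-x_0(t),\hat c)$ as the state of a periodic system with input $d$. Its linearization at $X=0$, $d=0$ is block triangular. One diagonal block is stabilized by $K$. The other is $-E^\top E$, which is exponentially stable because $\int_0^TE^\top E\,dt>0$.

Variation of constants and Gronwall's inequality give $\delta_0,\gamma,\lambda_0>0$ with the following property. Solutions with $|X(t_0)|\le\delta_0$ and $\sup|d|\le\delta_0$ remain in a fixed compact subset of the controller's domain, and any two of them satisfy

$$
|X-\bar X|(t)\le\gamma e^{-\lambda_0(t-t_0)}|X-\bar X|(t_0)+\gamma\int_{t_0}^te^{-\lambda_0(t-s)}|d-\bar d|(s)\,ds. \tag{9}
$$

On that set, let $z$ be bounded by $z_{\max}$ and have Lipschitz constant $L_z$ in $X$. If $\epsilon z_{\max}<\delta_0$, a continuation argument gives $|d|<\delta_0$ for all time in closed loop. This proves P1.

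By T3, the periodic response of $\Delta$ to $z_c$ lies in $\mathcal T_N$. Write it as $E(t)S_\Delta(c)$. On a fixed small ball, both $S_\Delta$ and its Lipschitz constant are $O(\|\Delta\|)$, uniformly in the order of $\Delta$. For small $\epsilon$, it therefore has a fixed point $c=O(\|\Delta\|)$. By T1,

$$
x=x_c(t),\qquad \hat c=c,\qquad d=E(t)c
$$

is a periodic closed-loop solution. Denote its signals by bars.

Choose $\lambda_1\in(0,\lambda_0/2]$ so small that $A_\Delta+\lambda_1I$ is Hurwitz and the impulse response of $\Delta$, weighted by $e^{\lambda_1t}$, still has $L^1$ norm below $\epsilon$. Let $\|\cdot\|_w$ be the supremum norm on $[t_0,t_1]$ with weight $e^{\lambda_1(t-t_0)}$. Then (9) and (2) give

$$
\|X-\bar X\|_w\le c_1+\frac{2\gamma}{\lambda_0}\|d-\bar d\|_w,\qquad \|d-\bar d\|_w\le c_2+\epsilon L_z\|X-\bar X\|_w,
$$

with $c_1,c_2$ independent of $t_1$. If $2\gamma\epsilon L_z<\lambda_0$, both norms are bounded uniformly in $t_1$. This proves exponential convergence, and T2 gives P2 and P3. ∎

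### 5.2. Solution of the problem

**Proposition 5 (main result).** Let $r=m-1$, and let Assumptions 1 and 3 hold. Then the RPFP is solvable by a smooth finite-dimensional controller. One controller works for unmodelled dynamics of every order. The limit motion has the nominal period $T$, and it can be made arbitrarily close to the nominal motion.

*Proof.* Apply Proposition 3 with small $\delta$. The gain $K$ of Assumption 3(i) still stabilizes the linearization along $(x_0,u_0)$, so Proposition 4 applies. The limit motion is within $\delta+O(\epsilon)$ of the nominal one. ∎

### 5.3. Remarks

**R4** Under their respective hypotheses, Propositions 2 and 5 give a threshold. Free timing permits $m-1$ exciting signals, a generic prescribed timing does not, and no timing permits $m$ on a generic path.

**R5** Proposition 5 is local in the initial state and requires $\|\Delta\|$ to be small. Unlike the design in [1], the controller is dynamic and contains a clock. The negative results concern the class (3) with bounded states. They do not apply to sliding modes, unbounded gains or infinite-dimensional repetitive controllers.

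## 6. Examples

### 6.1. Linear mechanical systems

Let (1), $h$ and $\zeta$ be linear, with $m=2$. Assume that the plant is stabilizable and that the system from $u$ to $y$ has no invariant zero at the origin. Zeros in the right half-plane are allowed.

**Proposition 6.**

1. Let $r=2$, let $\partial_u\zeta^\sharp$ be invertible, and let Assumption 2 hold. The RPFP is solvable **if and only if** $\mathcal C$ is an epicycle. If $k=2$ and both columns of $D_d$ satisfy Assumption 2(b), this remains true when only diagonal $\Delta$ are admitted.
2. Let $r=1$ and $\ell^\top:=\partial_u\zeta^\sharp D_u^{-1}\ne0$. The RPFP is solvable whenever all critical points of $\ell^\top\sigma(\theta)$ are nondegenerate. This covers every path with nonvanishing curvature, and almost every rotation of any path.
3. Let $z=\ell^\top y$ with $\ell\neq0$, let $k=1$, and let Assumption 2 hold. Let $\nu\le\infty$ be the number of zeros of $\ell^\top\sigma'$ per lap, counted with multiplicity. The RPFP is solvable **if and only if** $\nu<\infty$, and order $\nu+2$ then suffices. If the critical points are nondegenerate and the critical values are algebraically independent over $\mathbb Q$, the least order satisfies

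$$
\nu-2n-1\le n_c\le\nu+2 .
$$

The proof is in Appendix B.

As an illustration, take the quartic oval written in [1, R4]:

$$
(y_1^2-1)^2+(y_2^2+1)^2=1+1.2^4 .
$$

Let $k=1$ and $D_d\neq0$. The projective quartic is nonsingular, so it has genus three and is not an epicycle. For $z=y$, no controller (3) solves the RPFP. For $z=y_1$ we have $\nu=2$, and the timing $y_1(t)=\sqrt{2.44}\cos(2\pi t/T)$ gives a solution of order four.

### 6.2. Nonlinear non-minimum phase systems

Let $m=2$, $r=1$ and $q=(y,q_N)$, and suppose that $f$, $g$ and $\zeta$ do not depend on $y$. Assume that $q_N=0$, $p=0$, $u=0$ is an equilibrium. Assume also that its linearization is stabilizable, has no invariant zeros on the imaginary axis, and has $\ell\ne0$, with $\ell$ as in Proposition 6(2).

**Proposition 7.** For these systems, the RPFP is solvable for every path, of any size, on which $\ell^\top\sigma$ has only nondegenerate critical points.

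*Proof.* Let $G^\perp$ be a full-rank left annihilator of $G$, and put $\eta=(q_N,G^\perp p)$. By Assumption 1, $(y,\dot y,\eta)$ are coordinates near the equilibria. For $d=0$, the internal dynamics $\dot\eta=f_0(\eta,\dot y)$ have a hyperbolic linearization.

Set $y_\star(t)=\sigma(\varrho t)$ with $\varrho>0$ small. There is a unique small bounded solution $\eta_\star=O(\varrho)$, and it is periodic by uniqueness. The linearization along it has an exponential dichotomy with constants independent of $\varrho$. By R3, Assumption 3(ii) holds.

Differentiating the internal dynamics and using the dichotomy gives $\dot\eta_\star=O(\varrho^2)$. Hence $u_\star=O(\varrho)$ and $\dot u_\star=O(\varrho^2)$. The linearization of the plant is uniformly close to the one at equilibrium, so (i) holds with a constant gain.

As a function of $\theta=\varrho t$, $\det\mathcal D$ is $O(\varrho)$-close in $C^1$ to a nonvanishing multiple of $\ell^\top\sigma'(\theta)$. Thus (iii) holds, and Proposition 5 applies. ∎

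Consider, for example, an inverted spherical pendulum on a planar cart, confined to the upper hemisphere. Let $y$ be the cart position, $u$ the force on the cart, and $B=G$. The linearization consists of two controllable cart–pendulum systems, each with a real unstable zero. If $z=u_1$, almost every rotation of any path can be followed robustly. If $z=u$, Proposition 2 shows that only a meagre set of paths can.

## 7. Concluding Remarks

When the unknown force acts across the path, exact robust path following by a smooth finite-dimensional controller requires the exciting signals to have finite spectrum. The path constraint uses one input. Under Assumption 3, the other $m-1$ inputs can impose finite spectrum on $m-1$ signals, even through singularities of the decoupling matrix, provided the timing is left free.

The following questions remain open.

- Can Proposition 5 be extended to degenerate zeros of $\det\mathcal D$, as Proposition 6(3) suggests?
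- How many harmonics are needed for a given nonlinear plant?
- Can the design be combined with the almost global convergence sought in [1]?

## Appendix A. Proof of Proposition 3

The variable $v$ parameterizes the kernel of the first row of (5). Hence $\det Z_v$ is a nonvanishing multiple of $\det\mathcal D$, and its zeros $t_1<\dots<t_J$ in one period are simple. If there are none, take $J=1$ and $t_1=0$. Choose

$$
\tau_0<t_1<\tau_1<\dots<t_J<\tau_J=\tau_0+T,\qquad I_j:=[\tau_{j-1},\tau_j].
$$

We solve $Z=P(t)$ on each $I_j$ and then join the arcs. The parameters are $\mu=(e,P,d)$. Here $e=(e_1,\dots,e_J)$ with $e_j\in\mathbb R^{2n-2}$, and $P,d$ are $T$-periodic functions of class $C^{\rho+3}$. The integer $\rho\ge1$ is fixed in Step 2 from nominal data alone. Throughout, $\mu$ is close to $\mu_\star=(0,z_\star^\sharp,0)$.

**Step 1: reference arcs.** Near $I_j$, let $\bar\chi_j$ solve (7) with $v=0$ and $\bar\chi_j(t_j)=e_j$, and let $\bar z_j$ be its output. In Steps 1 and 2, derivatives of $F$ and $Z$ are evaluated along this arc.

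Along the arc, $\det Z_v$ has exactly one zero $\hat t_j$, which is simple and close to $t_j$. In the case without zeros, put $\hat t_1=t_1$. Let $s=t-\hat t_j$ range over a fixed compact interval slightly larger than $I_j-t_j$. By Cramer's rule,

$$
\Lambda(s):=s\,Z_v^{-1}
$$

extends regularly across $s=0$. Taylor's formula gives

$$
P-\bar z_j=Q_j(s)+s^{\rho+1}\phi(s),
$$

where $Q_j$ is a polynomial of degree at most $\rho$. Both $Q_j$ and $\phi\in C^0$ are $C^1$ functions of $\mu$, and both vanish at $\mu_\star$.

**Step 2: crossing the singular time.** We look for an arc with output $P-Q_j$ in the form

$$
\chi_j=\bar\chi_j+s^{\rho+1}\tilde\chi,\qquad v_j=s^\rho\Lambda(s)\tilde v .
$$

Expanding (7) and using $Z_v\Lambda=sI$, it suffices to solve

$$
\tilde v+Z_\chi\tilde\chi+s^{\rho-1}R_1=\phi, \tag{10}
$$

$$
\frac{d}{ds}\big(s^{\rho+1}\tilde\chi\big)=s^\rho\big[sF_\chi\tilde\chi+F_v\Lambda\tilde v+s^\rho R_2\big]. \tag{11}
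$$

The Taylor remainders $R_1,R_2$ are regular at $s=0$ and vanish to second order at $(\tilde\chi,\tilde v)=0$.

For small $(\tilde\chi,\phi)$, the implicit function theorem solves (10) pointwise for $\tilde v$. The bracket in (11) becomes a function $\Psi(s,\tilde\chi,\phi)$, also depending on $\mu$, with

$$
\Psi(s,0,0)=0,\qquad \Psi_{\tilde\chi}(s,0,0)=sF_\chi-F_v\Lambda Z_\chi .
$$

The last matrix **does not depend on $\rho$**. Fix $\rho$ so that $\rho+1$ exceeds four times its supremum norm at $\mu_\star$, for every $j$. For continuous $\tilde\chi$, (11) is equivalent to

$$
\tilde\chi(s)=\int_0^1a^\rho\,\Psi\big(as,\tilde\chi(as),\phi(as)\big)\,da. \tag{12}
$$

Since $\int_0^1a^\rho da=1/(\rho+1)$, the right side is a contraction with constant $1/2$ on a small ball of $C^0$, for $\mu$ near $\mu_\star$. Its fixed point vanishes at $\mu_\star$ and is a $C^1$ function of $\mu$. By (11), this dependence also holds in the $C^1$ norm away from $s=0$.

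If $P$ and $d$ range over finite-dimensional spaces of smooth functions, the fixed point is jointly smooth in $(s,\mu)$. Indeed, the Picard iterates of (12) starting from zero are smooth. Fix a partial derivative in $(s,\mu)$, and let $M_i$ be its supremum for the $i$-th iterate, over the interval and a compact parameter set. Differentiating (12) gives $M_{i+1}\le M_i/2+C$, where $C$ involves only bounds on derivatives of lower order. By induction on the order, all derivatives are bounded uniformly in $i$. The Arzelà–Ascoli theorem gives smoothness.

**Step 3: joining the arcs.** With $\chi_{J+1}(\tau_J):=\chi_1(\tau_0)$, define

$$
\Xi(\mu):=\big(Q_j,\ \chi_j(\tau_j)-\chi_{j+1}(\tau_j)\big)_{j=1}^J .
$$

This map is $C^1$, takes values in a finite-dimensional space, and vanishes at $\mu_\star$.

Suppose that $\Xi(\mu)=0$ and that $P,d$ are smooth. Near $\tau_j$, the matrix $Z_v$ is invertible, so $Z=P$ determines the small input $v$ as a smooth function of $(t,\chi)$. Adjacent arcs solve the same regular differential equation there and agree at $\tau_j$. They therefore form a smooth periodic solution of (7) with output $P$.

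**Step 4: the derivative of $\Xi$ in $(e,P)$ is onto at $\mu_\star$.** The variation $\delta Q_j$ is the Taylor polynomial of $\delta P-\delta\bar z_j$ at $t_j$. The displacement of $\hat t_j$ does not contribute, because $P-\bar z_j\equiv0$ at $\mu_\star$. Thus the $\delta Q_j$ can be assigned freely. It remains to produce arbitrary jumps with all $\delta Q_j=0$.

Take any $\delta e$, and any smooth periodic $\delta v$ that vanishes near every $t_j$. On $I_j$, define

$$
\dot\pi_j=F_\chi\pi_j+F_v\delta v,\qquad \pi_j(t_j)=\delta e_j,\qquad \delta z=Z_\chi\pi_j+Z_v\delta v .
$$

The function $\delta z$ may jump at the $\tau_j$. Let $\delta P$ be its product with a smooth cutoff, with values in $[0,1]$, that vanishes near these points and equals one outside their $\varrho$-neighbourhoods.

Near $t_j$ we have $\delta P=\delta\bar z_j$. Hence $\delta Q_j=0$, and the linearization of (12) gives $\delta\tilde\chi=0$ near $s=0$. So $\delta\chi_j=\pi_j$ there. Away from $t_j$,

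$$
\frac{d}{dt}\delta\chi_j=F_\chi\delta\chi_j+F_vZ_v^{-1}(\delta P-Z_\chi\delta\chi_j).
$$

The function $\pi_j$ solves the same regular equation with $\delta z$ in place of $\delta P$. Therefore $\delta\chi_j-\pi_j=O(\varrho)$ at the ends of $I_j$. The range of the derivative is finite-dimensional, hence closed. Letting $\varrho\to0$, we see that it contains

$$
\big(0,\ \pi_j(\tau_j)-\pi_{j+1}(\tau_j)\big)_{j=1}^J .
$$

Suppose that $(\lambda_1,\dots,\lambda_J)$ annihilates all these jumps, and put $\lambda_0=\lambda_J$. Then

$$
\sum_j\big[\lambda_j^\top\pi_j(\tau_j)-\lambda_{j-1}^\top\pi_j(\tau_{j-1})\big]=0 .
$$

Taking $\delta v=0$ shows that $\lambda_j=\lambda(\tau_j)$ for a periodic solution of $\dot\lambda=-F_\chi^\top\lambda$. For general $\delta v$, the sum then equals $\int_0^T\lambda^\top F_v\delta v\,dt$. Hence $F_v^\top\lambda\equiv0$, and $\lambda=0$ by Assumption 3(ii). This proves surjectivity.

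**Step 5: choosing a trigonometric polynomial.** Trigonometric polynomials are dense in $C^{\rho+3}$, and the target of $\Xi$ is finite-dimensional. So the derivative remains onto when $\delta P$ is restricted to some $\mathcal T_{N_0}$.

Choose $N\ge N_0$ and $\bar P\in\mathcal T_N$ close to $z_\star^\sharp$ in $C^{\rho+3}$. The implicit function theorem gives small $e^0$ and $P^0\in\mathcal T_{N_0}$ with

$$
\Xi(e^0,\bar P+P^0,0)=0,
$$

and the restricted derivative is still onto at this point.

Now restrict both $P$ and $d=Ec$ to $\mathcal T_N$, where $\Xi$ is smooth. A second application of the theorem gives smooth $e(c)$ and $P(c)\in\mathcal T_N$ with $\Xi=0$ for small $c$. Step 3 yields the periodic family and T1.

The resulting motions lie on the path. The one for $c=0$ tends uniformly to the nominal motion as $\bar P\to z_\star^\sharp$, which gives the approximation claim and T2. Finally, each component of $z_c$ is periodic and has a derivative of order zero, one or two in $\mathcal T_N$. It therefore belongs to $\mathcal T_N$, which is T3. ∎

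## Appendix B. Proof of Proposition 6

Choose $T$ so that no $2\pi\mathrm jl/T$, $l\in\mathbb Z$, is an invariant zero. By the normal form, any smooth $T$-periodic pair $(y,d)$ determines a unique periodic pair $(x,u)$, linearly and harmonic by harmonic. Every regular $T$-periodic parameterization of $\mathcal C$ thus gives a nominal motion. It satisfies Assumption 3(i) with a constant gain, and (ii) by R3. Keeping $y$ fixed and setting $d=Ec$ gives a family satisfying T1 and T2.

**Claim 1.** For an epicycle we can take $y\in\mathcal T_N$. Then $x_c,u_c,z_c\in\mathcal T_N$, and Proposition 4 applies.

Conversely, Proposition 1 gives a steady-state motion with multisines $z$ and $d$. Since $u$ is a linear function of $(x,z^\sharp,d)$, the state is a bounded solution of a linear system forced by multisines. Hence $y$ is a multisine. We must show that it is periodic.

Write $y(t)=\mathsf Y(\omega t)$, where $\mathsf Y$ is a trigonometric polynomial on a torus and $\omega$ has rationally independent entries. By density, $\mathsf Y$ maps the torus onto $\mathcal C$. Its differential has rank at most one, and the same holds for its extension as a Laurent polynomial. The Zariski closure of $\mathcal C$ in $\mathbb C^2$ is therefore an irreducible curve, invariant under conjugation.

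Let $\varpi:S\to\mathbb C^2$ be the normalization of this curve, which is a proper map. The entire function $y$ lifts as $y=\varpi\circ\phi$, with $\phi:\mathbb C\to S$ nonconstant. The surface $S$ is a compact Riemann surface with at least one puncture. By uniformization and Liouville's theorem, it is $\mathbb C$ or $\mathbb C\setminus\{0\}$.

If $S=\mathbb C$, conjugation lifts to a reflection that fixes $\phi(t)$ for real $t$. So $\phi(t)$ moves on a line. It is bounded by properness, and its speed is bounded away from zero because $\inf|\dot y|>0$. This is impossible.

Thus $S=\mathbb C\setminus\{0\}$, and $\varpi$ is a Laurent polynomial with poles at $0$ and $\infty$. Consequently,

$$
|\phi(t)|+|\phi(t)|^{-1}\le c_1(1+|y(t)|)\le c_2e^{c_2|t|},\qquad t\in\mathbb C .
$$

By Hadamard's theorem, $\phi(t)=e^{a_1t+a_0}$. Boundedness on $\mathbb R$ makes $a_1$ imaginary. So $y$ is a periodic trigonometric polynomial, and $\mathcal C$ is an epicycle.

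**Claim 2.** Here $\mathcal D=\mathrm{col}(\nabla\Phi^\top,\ell^\top)D_u$. Its determinant is a nonvanishing multiple of $\ell^\top\sigma'(\theta)$. Hence Assumption 3(iii) holds, and Proposition 5 applies. The statement on rotations follows from Sard's theorem for the Gauss map.

**Claim 3, necessity.** Along the motion given by Proposition 1, $z=\ell^\top\sigma(\theta(t))$ is analytic and nonconstant, and $\dot\theta\neq0$. Every zero of $\ell^\top\sigma'$ therefore has finite multiplicity. By compactness, $\nu<\infty$.

**Claim 3, sufficiency.** We need a trigonometric version of Davis's theorem on prescribed extrema [17], and include a short proof. Let $\ell^\top\sigma'$ have successive zeros of multiplicities $m_1,\dots,m_J$, with critical values $a_1,\dots,a_J$ and $a_{J+1}=a_1$. The sum $\nu$ of the multiplicities is even. For $0=t_1\le\dots\le t_{J+1}=2\pi$, put

$$
\Pi(t):=\prod_{j=1}^J\sin^{m_j}\frac{t-t_j}{2},\qquad S_j:=\int_{t_j}^{t_{j+1}}|\Pi(t)|\,dt .
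$$

Then $\Pi$ is a trigonometric polynomial of degree $\nu/2$. Consider the map from the normalized gaps $(t_{j+1}-t_j)/2\pi$ to the ratios $S_j/\sum_iS_i$. It is a continuous self-map of a simplex that sends each face into itself, so it has degree one and is onto.

Choose the gaps so that $S_j$ is proportional to $|a_{j+1}-a_j|$. All gaps are then positive. Up to an overall sign, $\Pi$ and $\ell^\top\sigma'$ have the same sign pattern. A constant multiple of $\Pi$ therefore has integral $a_{j+1}-a_j$ over each gap, and in particular has zero mean. Its primitive $P$ with $P(0)=a_1$ is a trigonometric polynomial with the prescribed critical values and multiplicities.

Define $\theta(t)$ on each gap by $\ell^\top\sigma(\theta(t))=P(t)$. Near corresponding critical points, $P-a_j$ and $\ell^\top\sigma-a_j$ are, with the same sign, $(m_j+1)$-th powers of increasing local coordinates. Hence $\theta$ is a smooth diffeomorphism. After rescaling time to period $T$, T3 holds with $N=\nu/2$. Proposition 4 gives a controller of order $\nu+2$.

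**Claim 3, lower bound.** By Proposition 1, there is a steady-state motion with $z(t)=\mathsf Z(\omega t)$. Here $\omega$ has rationally independent entries, and $\mathsf Z$ is a trigonometric polynomial on a torus with at most $\bar N$ nonzero real coefficients.

When $y$ passes a critical point, $\dot z=0$ and $\ddot z\ne0$. Near the corresponding point of the torus, $\{\omega^\top\nabla\mathsf Z=0\}$ is therefore a hypersurface transversal to the flow. The trajectory meets it densely, and at each intersection $\mathsf Z$ equals one of the finitely many $a_j$. So $\mathsf Z$ is locally constant on this hypersurface. Its derivative along the flow also vanishes, so the point is critical for $\mathsf Z$.

Thus all $\nu$ numbers $a_j$ are critical values of $\mathsf Z$. By the theorems of Sard and Tarski–Seidenberg, the critical values form a finite set defined over the field generated by the coefficients of $\mathsf Z$. They are therefore algebraic over that field. Their algebraic independence gives $\nu\le\bar N=2n+n_c+1$. ∎
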